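# The intersection of all flexible sufficient dimension reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible sufficient dimension reduction (FSDR) is built from sums of univariate transformations of the predictors, and is regarded as lying between linear and fully nonlinear reduction. We ask what the FSDR σ-fields of a regression have in common. If the central σ-field of nonlinear reduction leaves each predictor with a continuous conditional distribution, the answer is the central σ-field itself, however far from additive it may be. It is the limit of a decreasing sequence of σ-fields, each generated by a single sum $\phi_1(X_1)+\dots+\phi_p(X_p)$. The transformations can have any modulus of continuity weaker than Lipschitz, and this is sharp. With Borel transformations, two sums already have the central σ-field as their intersection. We also prove that minimal FSDR σ-fields exist, and that there is either exactly one, the central σ-field, or a continuum of them. The second alternative holds in the leading example of Guo, Hou and Zhu (2022), contrary to their uniqueness theorem. The proofs start from a recent cryptographic theorem on additive randomized encodings of finite functions.

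**MSC2020 subject classifications:** Primary 62B05; secondary 60A10, 26B40.

**Keywords and phrases:** Central σ-field, univariate transformation, minimal sufficiency, additive randomized encoding, tail σ-field.

## 1. Introduction

Sufficient dimension reduction (SDR) looks for a summary of $\boldsymbol X=(X_1,\dots,X_p)^T$ that retains all the information about a real response $Y$. In linear SDR [12] the summary is $B^T\boldsymbol X$ for a matrix $B$. In the nonlinear theory of Lee, Li and Chiaromonte [11] it is any σ-field $\mathcal H\subseteq\sigma(\boldsymbol X)$ with $Y\perp\!\!\!\perp\boldsymbol X\mid\mathcal H$. Both theories define their target by intersecting all sufficient summaries. This gives the central subspace in the first case and the *central σ-field* $\mathcal G$ in the second.

Flexible SDR [15, 16] requires
$$Y\perp\!\!\!\perp\boldsymbol X\mid B^T\boldsymbol\phi(\boldsymbol X),\qquad \boldsymbol\phi(\boldsymbol X)=(\phi_1(X_1),\dots,\phi_p(X_p))^T. \tag{1}$$
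Guo, Hou and Zhu [6] call $\sigma(B^T\boldsymbol\phi(\boldsymbol X))$ an *FSDR σ-field*, call the rank of $B$ its dimension, and take the smallest FSDR σ-field as their target. Their leading example is
$$Y=\frac{X_1^2}{\sin X_2+X_3^2+2}+\epsilon,\qquad \epsilon\perp\!\!\!\perp\boldsymbol X. \tag{2}$$
Here $\mathcal G$ is generated by the ratio, while their target is $\sigma(X_1^2,\ \sin X_2+X_3^2)$. It seems that sums of univariate functions cannot determine the ratio without also determining its numerator and denominator.

In this article we ask how much extra information the form (1) really forces us to keep. That is, *what is the intersection of all FSDR σ-fields?* We show that, under a mild nondegeneracy condition, it is exactly $\mathcal G$. In (2), for instance, there are two sums $\sum_j\phi_j(X_j)$ and $\sum_j\psi_j(X_j)$ such that a random variable is a function of each of them if and only if it is a function of the ratio. In the language of Gács and Körner [5], the ratio is the common part of the two sums.

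Two lines of earlier work are close to ours. The first descends from Kolmogorov's superposition theorem [9]. A single sum of irregular univariate functions can be one-to-one [14], and see [10] for a recent almost everywhere representation with one summand. A one-to-one sum is sufficient because it keeps all of $\boldsymbol X$. Our problem is to make the sum discard information.

The second line is cryptographic. Halevi, Ishai, Kushilevitz and Rabin [7] asked when parties can randomize their inputs separately so that the sum of their messages reveals a prescribed function and nothing else. They showed that perfect secrecy is possible only for special functions. Bitansky, Erabelli, Garg and Ishai [1] proved that an arbitrarily small error is achievable for every function of finitely valued inputs. Their theorem is our starting point (Lemma 1). In regression the inputs are continuous, there is no auxiliary randomness, and sufficiency must hold exactly. We meet these three requirements and obtain exact identities between σ-fields. We also construct sums that admit no further additive reduction short of $\mathcal G$ itself, a property for which we know of no counterpart in that literature.

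Section 2 identifies the intersection. Section 3 determines how many minimal FSDR σ-fields there are. Section 4 examines the sharpness of the conditions, and Section 5 discusses consequences. All proofs are in Appendix A.

## 2. Intersection of the FSDR σ-fields

Let $p\ge2$. All σ-fields are sub-σ-fields of $\sigma(\boldsymbol X)$ and are compared modulo null sets. The central σ-field $\mathcal G$ is generated by the variables $P(Y\le y\mid\boldsymbol X)$, $y\in\mathbb Q$, and a σ-field is sufficient exactly when it contains $\mathcal G$. If $Y=m(\boldsymbol X)+\epsilon$ with $\epsilon\perp\!\!\!\perp\boldsymbol X$, then $\mathcal G=\sigma(m(\boldsymbol X))$. Every sub-σ-field of $\sigma(\boldsymbol X)$ has this form for a bounded Borel $m$, so our results are statements about general σ-fields.

An *additive statistic* is a random variable $\sum_j\phi_j(X_j)$ with real Borel functions $\phi_j$, called its *components*. As in [6], $\mathcal A$ denotes the class of FSDR σ-fields having a generating pair $(B,\boldsymbol\phi)$ in which the support of $\phi_j(X_j)$ is an interval whenever $B^T\boldsymbol e_j\ne0$ and $\boldsymbol e_j\notin span(B)$. We make two assumptions.

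**Assumption 1.** *$\boldsymbol X$ has a Lebesgue density that is positive on a product $\mathcal X$ of open intervals, possibly unbounded, and zero elsewhere.*

Under Assumption 1, every FSDR σ-field with continuous transformations belongs to $\mathcal A$.

Call a σ-field $\mathcal H$ *diffuse* if $P(X_j=V)=0$ for every $j$ and every $\mathcal H$-measurable real random variable $V$. Equivalently, the conditional distribution of each $X_j$ given $\mathcal H$ almost surely has no atoms. To see the equivalence, note that an atom of a distribution on $\mathbb R$ is a quantile at some rational level.

**Assumption 2.** *The central σ-field $\mathcal G$ is diffuse.*

This says that the optimal reduction does not pin down any individual predictor. It involves no additivity, and it is easy to check.

**Proposition 1.** *Under Assumption 1, each of the following implies Assumption 2.*

*(a) $\mathcal G$ is generated by a random variable with countably many values.*

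*(b) $\mathcal G\subseteq\sigma(m_1(\boldsymbol X),\dots,m_r(\boldsymbol X))$, where the $m_i$ are $C^1$ on $\mathcal X$ and, for each $j$, the vectors $\nabla m_1,\dots,\nabla m_r,\boldsymbol e_j$ are linearly independent almost everywhere.*

*(c) $\mathcal G=\sigma(m(\boldsymbol X))$, where $m$ is real-analytic on $\mathcal X$ and depends on at least two coordinates.*

By a *modulus* we mean a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Our first main result is as follows.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are bounded functions $\phi_j^{(n)}$ satisfying*
$$|\phi_j^{(n)}(x)-\phi_j^{(n)}(x')|\le\omega(|x-x'|)$$
*such that the additive statistics $S^{(n)}=\sum_j\phi_j^{(n)}(X_j)$ obey*
$$\sigma(S^{(1)})\supseteq\sigma(S^{(2)})\supseteq\cdots,\qquad\bigcap_{n}\sigma(S^{(n)})=\mathcal G. \tag{3}$$
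*In particular, each $\sigma(S^{(n)})$ is a one-dimensional member of $\mathcal A$, and the intersection of all members of $\mathcal A$ is $\mathcal G$.*

The transformations can, for example, be Hölder continuous of every order less than one, even if $\mathcal G$ is generated by a function with no regularity. Each $S^{(n)}$ is exactly sufficient. By reverse martingale convergence, $E[\xi\mid S^{(n)}]\to E[\xi\mid\mathcal G]$ almost surely for every integrable $\xi$.

## 3. Existence and number of minimal FSDR σ-fields

### 3.1. One or a continuum

We call a member of $\mathcal A$ *minimal* if it strictly contains no other member, and *least* if it is contained in every member. By Theorem 2, a least member exists only when $\mathcal G\in\mathcal A$. Otherwise the chain (3) has no lower bound in $\mathcal A$, so Zorn's lemma cannot supply a minimal member either. Minimal members can nevertheless be constructed.

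**Theorem 3.** *Under Assumptions 1 and 2, there is a family $(S_a)_{a\in\mathbb R}$ of additive statistics with the following properties.*

*(i) Each summand $\phi_{a,j}(X_j)$ of $S_a$ is square integrable and has support $\mathbb R$.*

*(ii) $\sigma(S_a)\supsetneq\mathcal G$ for every $a$, and $\sigma(S_a)\cap\sigma(S_b)=\mathcal G$ whenever $a\ne b$.*

*(iii) Every $\sigma(S_a)$-measurable additive statistic equals $cS_a+\Lambda$, where $c\in\mathbb R$ and $\Lambda$ is a $\mathcal G$-measurable additive statistic.*

Part (ii) shows that two one-dimensional members of $\mathcal A$ suffice to produce the intersection. Part (iii), which makes no integrability assumption on the competing statistic, leads to a dichotomy.

**Theorem 4.** *Under Assumptions 1 and 2, exactly one of the following holds.*

*(a) $\mathcal G\in\mathcal A$. Then $\mathcal G$ is the least member of $\mathcal A$ and its only minimal member.*

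*(b) $\mathcal G\notin\mathcal A$. Then $\mathcal A$ has no least member. It contains a continuum of minimal members of dimension one, any two of which intersect in $\mathcal G$.*

Thus the minimal FSDR σ-field is unique precisely when flexible SDR attains the fully nonlinear reduction.

### 3.2. Regression with additive error

Let $Y=m(\boldsymbol X)+\epsilon$ with $\epsilon\perp\!\!\!\perp\boldsymbol X$ and $m$ real-analytic. If $m$ depends on at most one coordinate, then $\mathcal G\in\mathcal A$. Otherwise Proposition 1(c) applies. Under Assumption 1 the dichotomy therefore covers every such regression. Its first alternative is restrictive.

**Proposition 5.** *Suppose Assumption 1 holds and $\mathcal G$ is as in Proposition 1(c). If $\mathcal G$ is an FSDR σ-field, then on some nonempty open box*
$$m(\boldsymbol x)=g\big(\theta_1(x_1)+\dots+\theta_p(x_p)\big)$$
*with smooth functions $g,\theta_1,\dots,\theta_p$.*

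Such a representation gives $\partial_2m/\partial_1m=\theta_2'(x_2)/\theta_1'(x_1)$ wherever $\partial_1m\neq0$. In model (2),
$$\frac{\partial_2m}{\partial_1m}=-\frac{x_1\cos x_2}{2(\sin x_2+x_3^2+2)},$$
which depends on $x_3$ in every open box. Hence (2), with the Gaussian mixture design of [6], falls under alternative (b).

This model satisfies the hypotheses of Theorem 2 in [6], which asserts that $\mathcal A$ has a least member. That assertion is therefore false as stated. By (3), it remains false if only continuous transformations are allowed. Our convention on null sets is immaterial here, since a least member under literal inclusion would also be least modulo null sets.

## 4. Sharpness of the conditions

### 4.1. Exact sufficiency

A modulus that fails the condition of Theorem 2 is bounded by a multiple of $t$. The first example below therefore shows that this condition is optimal. The second shows that Assumption 2 cannot be omitted. In both, $\epsilon$ is standard normal and independent of $\boldsymbol X$.

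**Proposition 6.** *(a) Let $\boldsymbol X$ be uniform on $(0,1)^2$ and $Y=X_1+X_2+X_1^2X_2+\epsilon$. Then Assumptions 1 and 2 hold, but the only FSDR σ-field with locally absolutely continuous transformations is $\sigma(\boldsymbol X)\neq\mathcal G$.*

*(b) Let $\boldsymbol X$ be uniform on $(-1,1)^2$ and $Y=X_2\,1\{X_1>0\}+e^{X_1}\epsilon$. Then the only FSDR σ-field is $\sigma(\boldsymbol X)\neq\mathcal G$.*

### 4.2. Approximation by splines

The estimation method of [6] searches over cubic splines. If we require sufficiency only in the limit and do not require nesting, both obstructions in Proposition 6 disappear.

**Proposition 7.** *Suppose Assumption 1 holds, and let $\mathcal G$ be any sub-σ-field of $\sigma(\boldsymbol X)$. There are additive statistics $\tilde S_k$ with cubic spline components such that $E[\xi\mid\tilde S_k]\to E[\xi\mid\mathcal G]$ in $L^1$ for every bounded function $\xi$ of $\boldsymbol X$.*

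In this sense the one-dimensional spline σ-fields are dense among all σ-fields.

## 5. Discussion

Under our assumptions, the additive form (1) alone defines no canonical target between the linear and nonlinear ones. The smallest dimension in $\mathcal A$ is at most one, and the intersection of its members is the central σ-field. An intermediate target has to come from regularity imposed on the transformations, and Hölder continuity is not enough.

The conditional entropy criterion of [6], based on the entropies of $X_j$ given $\phi_j(X_j)$, does not remove the ambiguity. In the model of Proposition 6(a), every sufficient Borel pair has $\sigma(\phi_j(X_j))=\sigma(X_j)$ for both $j$ (see Appendix A.6). The criterion is then zero on all of $\mathcal A$.

Our results concern the population level and make no claim about finite samples. The transformations in Theorem 3 are discontinuous, and we do not know whether minimal members can always be generated by continuous ones. We have also not determined the intersection in general when Assumption 2 fails.

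## Appendix A: Proofs of the theorems and propositions

For probability measures write $\|\mu-\nu\|=\sup_C|\mu(C)-\nu(C)|$. Cut $\mathbb R$ into finitely many half-open cells at the points $i2^{-n}$, $|i|\le n2^n$, and let $[x]_n$ be the cell containing $x$. A *step function* is a function of $[x]_n$ for some $n$. Put $U_n=([X_1]_n,\dots,[X_p]_n)$, so that $\sigma(U_n)\uparrow\sigma(\boldsymbol X)$. Fix a random variable $F\in[0,1)$ generating $\mathcal G$, and let $F_k=2^{-k}\lfloor2^kF\rfloor$.

Diffuseness passes to sub-σ-fields and is unchanged by an equivalent change of measure. It is also preserved when a countably valued variable is adjoined. Indeed, a variable measurable for the enlarged σ-field agrees at each point with one of countably many variables measurable for the original one. Finally, if $\mathcal H$ is diffuse, dominated convergence gives
$$\kappa_n(\mathcal H):=\sum_{j=1}^pE\max_uP([X_j]_n=u\mid\mathcal H)\longrightarrow0. \tag{4}$$

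### A.1. Proof of Proposition 1

*Proof.* The trivial σ-field is diffuse, which gives (a). In (b), the map $(m_1,\dots,m_r,x_j)$ is a submersion near almost every point. Its value at $\boldsymbol X$ thus has a density on $\mathbb R^{r+1}$ and lies on the graph of a given Borel function with probability zero. In (c), two partial derivatives of $m$ are nonzero almost everywhere, so (b) applies with $r=1$. □

### A.2. Proof of Theorem 2

*Proof.* We use three lemmas, proved in Appendices A.2.1–A.2.3. The first is an integer-valued form of the theorem of Bitansky et al. [1]. The second is a coordinatewise form of the leftover hash lemma [8], and extracts the necessary randomness from $\boldsymbol X$ itself.

**Lemma 1.** *Let $h:C_1\times\dots\times C_p\to C$ be a map between finite sets, and let $\varepsilon>0$. There are an integer $L$, functions $z_j:C_j\times\{1,\dots,L\}\to\mathbb N_0$, a map $\mathrm{dec}:\mathbb N_0\to C$ and distributions $(Q_c)_{c\in C}$ with the following property. If $R$ is uniform on $\{1,\dots,L\}^p$, then for every $u$ the sum $W(u)=\sum_jz_j(u_j,R_j)$ satisfies*
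$$P\{\mathrm{dec}(W(u))\ne h(u)\}\le\varepsilon,\qquad\|\mathrm{law}(W(u))-Q_{h(u)}\|\le\varepsilon. \tag{5}$$

**Lemma 2.** *Let $\mathcal H$ be diffuse, $L\in\mathbb N$ and $\varepsilon>0$. There are step functions $r_j:\mathbb R\to\{1,\dots,L\}$ such that $R=(r_1(X_1),\dots,r_p(X_p))$ satisfies*
$$E\big\|P(R\in\cdot\mid\mathcal H)-\mathrm{Unif}\{1,\dots,L\}^p\big\|\le\varepsilon.$$

**Lemma 3.** *If $\mathcal G$ is diffuse, there are step functions $z_{jk}:\mathbb R\to\mathbb N_0$ and maps $\mathrm{dec}_k$ such that the sums $T_k=\sum_jz_{jk}(X_j)$ have these properties:*

*(i) $\mathrm{dec}_k(T_k)\to F$ almost surely;*

*(ii) $\bigcap_n\sigma(T_k:k\ge n)=\mathcal G$;*

*(iii) $\sigma(T_k:k\ge1)$ is diffuse.*

We make the functions in Lemma 3 continuous and then combine them into a single sum.

*Step 1: continuity.* Define $\ell_n$ by $\omega(\ell_n)=2^{-n}\omega(1)$. Concavity gives $\ell_{n+1}\le\ell_n/2$, and $2^n\ell_n=\omega(1)\ell_n/\omega(\ell_n)\to0$. Starting from $[0,1]$, replace each interval of length $\ell_n$ by its two end intervals of length $\ell_{n+1}$. The limit set is Lebesgue null.

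Let $c$ be the distribution function of the measure giving mass $2^{-n}$ to each interval of level $n$. It is rational-valued off the limit set. If $\ell_{n+1}<|x-x'|\le\ell_n$, the interval between $x$ and $x'$ overlaps the interiors of at most two intervals of level $n$. Hence
$$|c(x)-c(x')|\le2^{1-n}\le4\,\omega(|x-x'|)/\omega(1).$$
The final bound also holds when $|x-x'|>1$.

Each $z_{jk}$ is an integer combination of a constant and finitely many jumps $1\{x\ge a\}$. Replace each jump by $c((x-a)/\eta)$, with $\eta\in(0,1)$ depending on $k$. Call the resulting functions $z'_{jk}$ and put $T'_k=\sum_jz'_{jk}(X_j)$. Then $T_k'$ is almost surely rational. Since $\omega(t/\eta)\le\omega(t)/\eta$, there is a constant $K_k\geq1$ such that each $z'_{jk}$ has modulus $K_k\omega$ and $\sum_j\sup|z'_{jk}|\le K_k$.

Take $\eta$ so small that $P(T'_k\ne T_k)\le2^{-k}$. A tail event of either sequence then differs, with probability at most $2^{1-n}$, from an event determined by the terms $k\ge n$ of the other. By the Borel–Cantelli lemma it equals the limit superior of these events almost surely. So $(T_k')$ also has tail σ-field $\mathcal G$.

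*Step 2: a single sum.* For each $l$ choose a finite set $E_l\subset\mathbb Q$ containing $0$ and $1$ with
$$P(T'_1,\dots,T'_l\in E_l)\ge1-2^{-l}.$$
Choose positive numbers $\delta_k$ recursively, linearly independent over $\mathbb Q$, such that
$$\delta_kK_k\le2^{-k}\min(1,\gamma_1,\dots,\gamma_{k-1}).$$
Here $\gamma_l>0$ is the smallest distance between the numbers $\sum_{i\le l}\delta_it_i$, $t\in(E_l)^l$, which are distinct by linear independence.

Set $\phi_j^{(n)}=\sum_{k\ge n}\delta_kz'_{jk}$. These functions are bounded and have modulus $\omega$. For $l\ge\max(n,2)$,
$$\Big|S^{(n)}-\sum_{k=n}^l\delta_kT'_k\Big|\le2^{-l}\gamma_l<\gamma_l/2.$$
Rounding $S^{(n)}$ to the nearest of the numbers defining $\gamma_l$ therefore recovers $(T'_n,\dots,T'_l)$ with probability at least $1-2^{-l}$. Letting $l\to\infty$ shows that $\sigma(S^{(n)})=\sigma(T'_k:k\ge n)$. This proves (3). □

#### A.2.1. Proof of Lemma 1

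*Proof.* The result is due to [1], and we include a proof for completeness. Step 2 uses the standard splitting of an input into random shares, as in [2]. Step 3 uses the protocol of Feige, Kilian and Naor [4].

Call any finitely valued randomized function $W(u)$ an *ε-encoding* of $h$ if (5) holds for some decoder and some distributions $Q_c$. Call $h$ *encodable* if the conclusion of the lemma holds for every $\varepsilon$. Party $j$, who holds $u_j$, may use a uniform variable on any finite set, since $L$ can be taken to be a common multiple of the sizes. Two rules follow from the definition.

- A finite tuple of encodable functions is encodable. Use independent randomness and write the sums as digits in a sufficiently large base. It thus suffices to treat functions with values in $\mathbb F_2$.
- Suppose $h'$ is encodable and $h'((u_1,V_1),\dots,(u_p,V_p))$ is an ε-encoding of $h$, where the $V_j$ are independent and uniform on finite sets. Composing the decoders and the kernels $Q$ gives a $2\varepsilon$-encoding of $h$ of the required additive form.

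*Step 1: the indicator of a product set $D_1\times\dots\times D_p$.* Party $j$ contributes $0$ if $u_j\in D_j$, and a uniform element of $\{0,\dots,N-1\}$ otherwise. Party 1 also adds $NK$, with $K$ independent and uniform on $\{1,\dots,N\}$.

The total is $\rho+N(K+\nu)$, where the carry satisfies $0\le\nu<p$. The residue $\rho$ is zero on the product set and uniform off it. The law of the total is within $p/N$ of that of $\rho+NK$, and testing divisibility by $N$ errs with probability at most $1/N$. So the indicator is encodable.

*Step 2: functions of two arguments, say $u_1$ and $u_2$.* Write $h=\langle a,b\rangle$ over $\mathbb F_2$, where $a=(h(u_1,v))_{v\in C_2}$ and $b$ is the unit vector indexed by $u_2$. Party 2 chooses vectors $b_1,\dots,b_n$ uniformly subject to $\sum_i b_i=b$. Party 1 chooses bits $s_1,\dots,s_n$ uniformly subject to $\sum_i s_i=0$. Put $y_i=\langle a,b_i\rangle+s_i$. By Step 1, the tuple
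$$1\{\langle a,\beta\rangle+s_i=1\}\,1\{b_i=\beta\},\qquad i\le n,\quad\beta\in\mathbb F_2^{C_2},$$
is an encodable function of the enlarged inputs.

This tuple is equivalent to $y$ together with $(b_i:y_i=1)$, and it determines $h=\sum_i y_i$. The string $y$ is uniform among strings of parity $h$ and is independent of $(b_i)$. Every proper subfamily of $(b_i)$ is uniform, and the probability that all $y_i=1$ is at most $2^{1-n}$. The tuple is therefore a $2^{1-n}$-encoding of $h$, so $h$ is encodable.

*Step 3: induction.* Let $h$ depend on $u_1,\dots,u_l$, with $l\ge3$, and identify $C_l$ with a cyclic group. Party 1 chooses a uniform $s\in C_l$ and independent uniform bits $(k_v)_{v\in C_l}$. Put
$$t=u_l+s,\qquad w_v=h(u_1,\dots,u_{l-1},v-s)+k_v.$$
Then $(t,w)$ is uniform and $k_t=w_t+h(u)$, so $(t,k_t,w)$ is a 0-encoding of $h$. The pair $(t,k_t)$ involves only parties 1 and $l$, and $w$ involves only parties $1,\dots,l-1$. They are encodable by Step 2 and by induction, respectively. □

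#### A.2.2. Proof of Lemma 2

*Proof.* Assign independent uniform labels in $\{1,\dots,L\}$ to all pairs consisting of a coordinate and a cell of level $n$. This defines random step functions $r_j$. With $\pi_u=P(U_n=u\mid\mathcal H)$,
$$P(R=\rho\mid\mathcal H)-L^{-p}=\sum_u\pi_u\big(1\{r(u)=\rho\}-L^{-p}\big).$$
As functions of the labels, the brackets have mean zero and are bounded by one. The brackets for $u$ and $u'$ are independent when $u_j\ne u'_j$ for all $j$. The mean square over the labels is thus at most $\sum_j\max_vP([X_j]_n=v\mid\mathcal H)$.

By the Cauchy–Schwarz inequality, the quantity in the lemma, averaged over the labels, is at most $L^p\kappa_n(\mathcal H)^{1/2}$. By (4), some labeling works for large $n$. □

#### A.2.3. Proof of Lemma 3

*Proof.* Let $\varepsilon_k=2^{-k}$ and suppose $T_1,\dots,T_{k-1}$ have been defined. The σ-field $\mathcal F_k=\mathcal G\vee\sigma(T_1,\dots,T_{k-1})$ is diffuse. Choose $n_k>n_{k-1}$ and a function $h_k$ with values in $2^{-k}\{0,\dots,2^k-1\}$ such that
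$$\kappa_{n_k}(\mathcal F_k)\le\varepsilon_k,\qquad P\{h_k(U_{n_k})\ne F_k\}\le\varepsilon_k.$$
Apply Lemma 1 to $h_k$, and then Lemma 2 to $\mathcal H_k=\mathcal F_k\vee\sigma(U_{n_k})$, both with error $\varepsilon_k$. Set $z_{jk}(x)=z_j([x]_{n_k},r_j(x))$.

Given $\mathcal H_k$, the input $U_{n_k}$ is fixed. Replacing $R$ by an exactly uniform vector, applying (5), and replacing $h_k(U_{n_k})$ by $F_k$ each cost at most $\varepsilon_k$. Hence
$$P\{\mathrm{dec}_k(T_k)\ne F_k\}\le3\varepsilon_k,\qquad E\|P(T_k\in\cdot\mid\mathcal H_k)-Q_{k,F_k}\|\le3\varepsilon_k. \tag{6}$$
The first bound and the Borel–Cantelli lemma give (i).

Let $W_l=(T_k)_{k\ge l}$, and let $\Pi_l=\bigotimes_{k\ge l}Q_{k,F_k}$, a $\mathcal G$-measurable random probability measure. For $k\ge l$ we have $\mathcal G\subseteq\mathcal H_l\vee\sigma(T_l,\dots,T_{k-1})\subseteq\mathcal H_k$. By Jensen's inequality, the second bound in (6) remains true with the middle σ-field in place of $\mathcal H_k$. That is,
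$$E\big\|P((T_l,\dots,T_k)\in\cdot\mid\mathcal H_l)-P((T_l,\dots,T_{k-1})\in\cdot\mid\mathcal H_l)\otimes Q_{k,F_k}\big\|\le3\varepsilon_k.$$
Sum these bounds by the triangle inequality. Total variation on a countable product is the increasing limit of its finite-dimensional values, so
$$E\|P(W_l\in\cdot\mid\mathcal H_l)-\Pi_l\|\le6\varepsilon_l. \tag{7}$$

A tail event $A$ equals $\{W_l\in D_l\}$ for a Borel set $D_l$, for every $l$. By (7), $P(A\mid\mathcal H_l)-\Pi_l(D_l)\to0$ in $L^1$. Since $\mathcal H_l\uparrow\sigma(\boldsymbol X)$, also $P(A\mid\mathcal H_l)\to1_A$. Thus $A\in\mathcal G$. The reverse inclusion follows from (i), and (ii) is proved.

For (iii), let $V$ be a function of the whole sequence, and write $[V]_{n_l}=v(T_1,\dots,T_{l-1},W_l)$. By (7),
$$P(X_j=V)\le6\varepsilon_l+E\int1\{[X_j]_{n_l}=v(T_1,\dots,T_{l-1},w)\}\,\Pi_l(dw).$$
Conditioning on $\mathcal F_l$ bounds the last term by $\kappa_{n_l}(\mathcal F_l)\le\varepsilon_l$. Now let $l\to\infty$. □

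### A.3. Proof of Theorem 3

*Proof.* The assertions depend on the law of $\boldsymbol X$ only through its null sets and its marginals. Keeping $\mathcal G$ fixed, we may therefore assume that $X_1,\dots,X_p$ are independent.

We first find a sum whose class modulo $\mathbb Q$ carries exactly the information in $\mathcal G$. We then add rational shifts on rare events. This use of rare events resembles the essential value method for cocycles in ergodic theory [13].

*Step 1: a sum modulo the rationals.* Take $T_k$ from Lemma 3. Choose an integer $M_k\ge2+\sum_j\max z_{jk}$ divisible by $k$, and put
$$N_k=M_1\cdots M_k,\qquad\phi_j=\sum_kz_{jk}/N_k,\qquad S=\sum_j\phi_j(X_j)=\sum_kT_k/N_k.$$
Each $\phi_j$ is a uniform limit of step functions, and $\sigma(S)$ is diffuse by Lemma 3(iii).

Let $Z=S+\xi$, where $\xi$ is any rational-valued function of $\boldsymbol X$. We claim that $\mathcal G\subseteq\sigma(Z)$ and that, for real Borel $g$,
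$$g(Z+q)=g(Z)\ \text{a.s. for every }q\in\mathbb Q\quad\Longrightarrow\quad g(Z)\text{ is }\mathcal G\text{-measurable}. \tag{8}$$
The choice of $M_k$ gives $T_k=\lfloor N_kS\rfloor\bmod M_k$. Since $k!$ divides $N_k$, the number $N_{k-1}\xi$ is eventually an integer. So $T_k=\lfloor N_kZ\rfloor\bmod M_k$ for all large $k$, and Lemma 3(i) shows that $F$ is a function of $Z$.

For (8), note that $Z-\sum_{k\ge n}T_k/N_k$ is rational. The hypothesis gives $g(Z)=g(\sum_{k\ge n}T_k/N_k)$ almost surely for every $n$, and Lemma 3(ii) applies.

*Step 2: rare shifts.* Choose a sequence $(j_k,q_k,\tau_k)$ with $|q_k|\le k$ that visits every element of $\{1,\dots,p\}\times\mathbb Q\times\mathbb Q$ infinitely often. Let $\eta_k=2^{-k^2}$. Given events $A_1,\dots,A_{k-1}$, the σ-field
$$\mathcal K_k=\sigma(S,U_k,1_{A_1},\dots,1_{A_{k-1}})$$
is diffuse. Lemma 2 with $L=1/\eta_k$ gives an event $A_k\in\sigma(X_{j_k})$ with
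$$E|P(A_k\mid\mathcal K_k)-\eta_k|\le\eta_k/(2k).$$
In particular $\eta_k/2\le P(A_k)\le3\eta_k/2$. For $C\in\mathcal K_k$,
$$P(C\cap A_k)-P(C)P(A_k)=E\big[(1_C-P(C))(P(A_k\mid\mathcal K_k)-\eta_k)\big].$$
Writing $P_k=P(\cdot\mid A_k)$, we obtain
$$\sup_{C\in\mathcal K_k}|P_k(C)-P(C)|\le\frac1k,\qquad P_k\Big(\bigcup_{l>k}A_l\Big)\le\frac{3}{\eta_k}\sum_{l>k}\eta_l\to0. \tag{9}$$

For $a\in\mathbb R$ define
$$\xi_{a,j}=\sum_{k:\ j_k=j,\ \tau_k<a}q_k1_{A_k},\qquad\boldsymbol\xi_a=(\xi_{a,1},\dots,\xi_{a,p}),\qquad S_a=S+\sum_j\xi_{a,j}.$$
Almost surely only finitely many $A_k$ occur. Thus $\xi_{a,j}$ is a rational-valued function of $X_j$, the statistic $S_a$ is additive, and Step 1 applies to it. Moreover $\xi_{a,j}\in L^2$, because $\sum_kk\sqrt{\eta_k}<\infty$.

Fix $n,a,b$ and a triple $(j,q,\tau)$, and let $k\to\infty$ along the visits to that triple. Then, in total variation,
$$\mathrm{law}_{P_k}(U_n,S,\boldsymbol\xi_a,\boldsymbol\xi_b)\longrightarrow\mathrm{law}_P\big(U_n,S,\ \boldsymbol\xi_a+q1\{\tau<a\}\boldsymbol e_j,\ \boldsymbol\xi_b+q1\{\tau<b\}\boldsymbol e_j\big). \tag{10}$$
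To see this, truncate the sums defining $\boldsymbol\xi_a$ and $\boldsymbol\xi_b$ to indices below $k$. For $k\geq n$, the truncated vector is $\mathcal K_k$-measurable, so its laws under $P_k$ and $P$ differ by at most $1/k$. Under $P$, the omitted terms vanish with probability tending to one. Under $P_k$, by (9), they equal the displayed shifts with probability tending to one.

Since $P_k\ll P$, any almost sure Borel relation among $U_n,S,\boldsymbol\xi_a,\boldsymbol\xi_b$ remains true after the shift in (10).

*Step 3: parts (i) and (ii).* For any step function $s$, (10) with $\tau<a$ shows that the support of $s(X_j)+\xi_{a,j}$ is invariant under rational shifts. It is therefore $\mathbb R$. Approximating $\phi_j$ uniformly by step functions proves (i).

Let $a<b$ and suppose $g(S_b)=\tilde g(S_a)$ almost surely. Choose a rational $\tau\in(a,b)$. By (10),
$$g(S_b+q)=\tilde g(S_a)=g(S_b)\quad\text{a.s. for every }q\in\mathbb Q.$$
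By (8), $g(S_b)$ is $\mathcal G$-measurable. Hence $\sigma(S_a)\cap\sigma(S_b)=\mathcal G$. The display is impossible when $g$ is the identity, so $S_b$ is not a function of $S_a$. In particular $\sigma(S_b)\ne\mathcal G$. This proves (ii).

*Step 4: part (iii).* Suppose $g(S_a)=\sum_i\psi_i(X_i)$ almost surely. Fix $j$ and $q\in\mathbb Q$, and put
$$D=\sum_{i\ne j}\psi_i(X_i),\qquad V=g(S_a+q)-D.$$
We show that $V$ is a function of $X_j$.

For a product measure $P'$, let $\mathrm{dist}_{P'}(f,f')=E_{P'}(|f-f'|\wedge1)$ and
$$\mathrm{osc}_{P'}(f)=E\big(|f(\boldsymbol X)-f(\tilde{\boldsymbol X})|\wedge1\big),$$
where $\boldsymbol X\sim P'$ and $\tilde{\boldsymbol X}$ is obtained by resampling all coordinates except the $j$th. Then $\mathrm{osc}_{P'}(f)=0$ exactly when $f$ is $P'$-almost surely a function of $X_j$. Also
$$|\mathrm{osc}_{P'}(f)-\mathrm{osc}_{P'}(f')|\le2\,\mathrm{dist}_{P'}(f,f').$$

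Given $\varepsilon>0$, choose $n$ and functions $v_1,v_2$ of $U_n$, with $v_2$ not involving coordinate $j$, such that
$$\mathrm{dist}_P(g(S_a+q),v_1)<\varepsilon,\qquad\mathrm{dist}_P(D,v_2)<\varepsilon.$$
Let $k\to\infty$ along the visits to $(j,q,\tau)$, for a fixed $\tau<a$. Each $P_k$ is a product measure differing from $P$ only in coordinate $j$, so $\mathrm{dist}_{P_k}(D,v_2)<\varepsilon$. By (10), $\mathrm{dist}_{P_k}(g(S_a),v_1)<\varepsilon$ for large $k$. Since $g(S_a)-D=\psi_j(X_j)$ holds $P_k$-almost surely,
$$\mathrm{osc}_{P_k}(v_1-v_2)\le4\varepsilon.$$
The left side is a continuous function of the law of the finitely valued $U_n$, and this law converges to its law under $P$. Thus $\mathrm{osc}_P(v_1-v_2)\le4\varepsilon$ and $\mathrm{osc}_P(V)\le8\varepsilon$. As $\varepsilon$ is arbitrary, $V$ is a function of $X_j$.

It follows that $g(S_a+q)-g(S_a)=V-\psi_j(X_j)$ is a function of $X_j$. This holds for both $j=1$ and $j=2$, so by independence the difference is a constant $\lambda(q)$.

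By (10), the identity $g(s+q)-g(s)=\lambda(q)$ also holds almost surely at $s=S_a+q'$, for each rational $q'$. Hence $\lambda(q+q')=\lambda(q)+\lambda(q')$, and $\lambda(q)=cq$ for some $c\in\mathbb R$. Applying (8) to $s\mapsto g(s)-cs$ shows that the additive statistic $\Lambda=g(S_a)-cS_a$ is $\mathcal G$-measurable. □

### A.4. Proof of Theorem 4

*Proof.* Every member of $\mathcal A$ contains $\mathcal G$, which gives (a).

Suppose $\mathcal G\notin\mathcal A$. By Theorem 3(i) and (ii), the $\sigma(S_a)$ are distinct members of $\mathcal A$ with pairwise intersection $\mathcal G$. So there is no least member.

Let $\mathcal H\in\mathcal A$ be contained in $\sigma(S_a)$. It is generated by finitely many additive statistics, which by Theorem 3(iii) have the form $c_iS_a+\Lambda_i$. If all $c_i$ vanished, we would have $\mathcal H=\mathcal G$, which is excluded. So some $c_i\ne0$. Since $\Lambda_i$ is measurable for $\mathcal G\subseteq\mathcal H$, it follows that $S_a$ is $\mathcal H$-measurable. Thus $\sigma(S_a)$ is minimal. □

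### A.5. Proof of Proposition 5

*Proof.* After relabeling, there is an open box $\mathcal X_0$ on which $\partial_1m$ and $\partial_2m$ do not vanish. Since $m$ is not constant there, one of the additive statistics generating $\mathcal G$, say $\Psi$, is not almost everywhere constant on $\mathcal X_0$. The same then holds for $\chi=e^{\mathrm it\Psi}$ for some real $t$. There are Borel functions $H,\chi_1,\dots,\chi_p$ of absolute value one with
$$\chi(\boldsymbol x)=H(m(\boldsymbol x))=\prod_j\chi_j(x_j)\quad\text{a.e. on }\mathcal X_0.$$

We obtain smoothness by integration, a standard device for functional equations. Fix $j$. Choose a smooth function $w$ of the other coordinates, compactly supported in the corresponding projection of $\mathcal X_0$, with $\int w\prod_{l\ne j}\chi_l=1$. For almost every $x_j$,
$$\chi_j(x_j)=\int H(m(\boldsymbol x))\,w(\boldsymbol x_{(-j)})\,d\boldsymbol x_{(-j)}.$$
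Take $i\in\{1,2\}\setminus\{j\}$ and substitute $y=m(\boldsymbol x)$ for $x_i$. The integrand becomes $H(y)$ times a smooth function whose support is compact, locally uniformly in $x_j$. The integral is therefore smooth in $x_j$.

We may thus take $\chi_j=e^{\mathrm i\theta_j}$ with $\theta_j$ smooth and real. In the local coordinates $(m,x_2,\dots,x_p)$, the smooth function $\prod_j\chi_j$ agrees almost everywhere with a function of $m$. Hence $\nabla\sum_j\theta_j$ is a multiple of $\nabla m$. This gradient is nonzero somewhere, because $\chi$ is not constant. Near such a point, $m$ is a smooth function of $\sum_j\theta_j$. □

### A.6. Proof of Proposition 6

*Proof.* (a) Let $m=x_1+x_2+x_1^2x_2$. By Proposition 1, $\mathcal G$ is diffuse, so $\mathcal G\ne\sigma(\boldsymbol X)$.

For any sufficient Borel pair, $m$ is almost everywhere a bounded Borel function of $(\phi_1(x_1),\phi_2(x_2))$. Integrating out $x_2$ shows that the strictly increasing function $\int m\,dx_2$ is a function of $\phi_1(x_1)$. Hence $\sigma(\phi_1(X_1))=\sigma(X_1)$, and likewise for $X_2$. If $B$ has rank two, the FSDR σ-field is therefore $\sigma(\boldsymbol X)$.

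Otherwise, after absorbing coefficients, $m=g(\phi_1+\phi_2)$ almost everywhere, and the same argument shows that neither $\phi_j$ is constant. Suppose both are locally absolutely continuous. Then $\phi_j'\ne0$ on a set of positive measure. A function that is differentiable almost everywhere agrees with a $C^1$ function outside a set of arbitrarily small measure [3, Theorem 3.1.16]. So $\phi_j$ agrees, on a set $E_j$ of positive measure, with a $C^1$ function $\tilde\phi_j$ whose derivative does not vanish on an open interval containing $E_j$.

In the coordinates $y_j=\tilde\phi_j(x_j)$, the function $m$ is $C^1$ and equals $g(y_1+y_2)$ almost everywhere on the image of $E_1\times E_2$. By Fubini's theorem, its derivative along the lines $y_1+y_2=\text{const}$ vanishes almost everywhere on that image. Thus
$$\frac{1+2x_1x_2}{1+x_1^2}=\frac{\partial_1m}{\partial_2m}=\frac{\tilde\phi_1'(x_1)}{\tilde\phi_2'(x_2)}\quad\text{a.e. on }E_1\times E_2.$$
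So $1+2x_1x_2$ factors there into a function of $x_1$ times a function of $x_2$. This is impossible, since
$$(1+2x_1x_2)(1+2x_1'x_2')-(1+2x_1x_2')(1+2x_1'x_2)=2(x_1-x_1')(x_2-x_2')$$
is nonzero almost everywhere.

(b) Here $\mathcal G=\sigma(X_1,X_21\{X_1>0\})\ne\sigma(\boldsymbol X)$. Let $(B,\boldsymbol\phi)$ be sufficient. Then $x_21\{x_1>0\}$ is almost everywhere a function of $(\phi_1(x_1),\phi_2(x_2))$. Fixing a typical $x_1>0$ gives $\sigma(\phi_2(X_2))=\sigma(X_2)$. The second row of $B$ is nonzero because $\mathcal G\not\subseteq\sigma(X_1)$. The FSDR σ-field determines $X_1$, hence $\phi_1(X_1)$, hence $\phi_2(X_2)$. It is therefore $\sigma(\boldsymbol X)$. □

### A.7. Proof of Proposition 7

*Proof.* Let $\varepsilon_k=2^{-k}$, and choose $n_k\to\infty$ and $h_k$ with $P\{h_k(U_{n_k})\ne F_k\}\le\varepsilon_k$. The σ-field $\mathcal H_k=\sigma(F_k,U_{n_k})$ is finite and hence diffuse. Lemmas 1 and 2 give a sum of step functions $T_k$ satisfying (6), exactly as in Appendix A.2.3. Replace each jump by a cubic spline rising from 0 to 1 on a short interval. This gives $\tilde S_k$ with $P(\tilde S_k\ne T_k)\le\varepsilon_k$. After extending $\mathrm{dec}_k$ by zero off $\mathbb N_0$, (6) holds for $\tilde S_k$ with $4\varepsilon_k$ in place of $3\varepsilon_k$.

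Let $|\xi|\le1$, and put $\xi_k=E[\xi\mid\mathcal H_k]$ and $\zeta_k=E[\xi\mid F_k]$. Then $\xi_k\to\xi$ and $\zeta_k\to E[\xi\mid\mathcal G]$ in $L^1$. Since $\xi_k-\zeta_k$ is $\mathcal H_k$-measurable and orthogonal to every function of $F_k$, the second bound in (6) gives
$$|E[(\xi_k-\zeta_k)g(\tilde S_k)]|\le16\varepsilon_k\qquad\text{whenever }|g|\le1.$$
Thus $E[\xi_k-\zeta_k\mid\tilde S_k]\to0$ in $L^1$. By the first bound, $\zeta_k$ agrees with a function of $\tilde S_k$ bounded by one outside an event of probability $4\varepsilon_k$. Hence $E[\zeta_k\mid\tilde S_k]-\zeta_k\to0$ in $L^1$. Combining these limits proves the proposition. □
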